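# The Critical Growth Rate of Multiple Cuts in the Analytic Center Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast the number of cuts per iteration may grow before the analytic center cutting plane algorithm ceases to solve convex feasibility problems. The solution set contains a ball of radius $\epsilon$ in $\mathbb R^m$, all cuts pass through the query point, cuts may be repeated, and none is deleted. Suppose that each iteration enlarges the system of inequalities by at most a fraction $\theta$, rounded up. We prove that the critical value of $\theta$ is $m^{-3/2+o(1)}$ as $m\to\infty$. Below it the algorithm stops for every oracle. Above it there are a ball and an oracle for which the algorithm runs forever. We also show that, for fixed $m$, growth at a fixed and sufficiently small rate gives termination in $O(\log(1/\epsilon))$ oracle calls, with a constant that is not polynomial in $m$.

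**Keywords:** Analytic center, multiple cuts, weighted barrier, finite termination, convex feasibility.

**AMS subject classification:** 90C25, 90C51, 90C60.

## 1 Introduction

We seek a point of a convex set $\Gamma\subset[0,1]^m$, $m\ge2$, that contains a ball of radius $\epsilon<1/2$ and is known only through a separation oracle. The analytic center cutting plane algorithm keeps a system of $N_k$ linear inequalities valid for $\Gamma$. At iteration $k$ it queries an approximate analytic center and appends the $\eta(k)\ge1$ central cuts returned by the oracle.

For single cuts, bounds polynomial in $1/\epsilon$ are due to Goffin, Luo and Ye [2] and, for a related scheme, to Nesterov [7]. Ye [10] allowed $\eta(k)\le\eta\le m$ and bounded the total number of cuts by $O^*(\eta^2m^2/\epsilon^2)$, where $O^*$ suppresses lower order factors. Luo [6] obtained $O^*(\eta m^2/\epsilon^2)$ for a weighted variant. Goffin and Vial [3] improved the recentering step, and Péton and Vial [8] treated a homogeneous variant. These results concern a bounded number of cuts per call. Bounds polynomial in $\log(1/\epsilon)$ are known for methods that delete cuts [1, 5, 9].

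Some limit on the number of cuts appears in all these analyses, but it is not clear what limit the algorithm itself needs. We study the condition

$$\eta(k)\le\lceil\theta N_k\rceil, \tag{1.1}$$

which permits exponential growth. It has a second interpretation. Repeating a cut is the same as weighting it in the barrier. Thus equality in (1.1) discounts old cuts exponentially, and $1/\theta$ is the number of iterations that the barrier effectively remembers. One might expect a memory of order $m$ to suffice.

We show that the memory needed is $m^{3/2+o(1)}$. Precisely, fix $\gamma>0$ and let $\theta$ be small enough in terms of $\gamma$.

- If $m\le\theta^{-2/3+\gamma}$, every run satisfying (1.1) terminates. With equality in (1.1), it makes $O_{m,\theta}(\log(1/\epsilon))$ oracle calls.
- If $m\ge\theta^{-2/3-\gamma}$, there are a small ball $\Gamma$ and an oracle, which repeats cuts and gives equality in (1.1), for which the algorithm never terminates.

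To our knowledge, neither statement was known.

Section 2 describes the algorithm and bounds the motion of the center. Section 3 proves termination, and Section 4 constructs the infinite run. Both occurrences of the exponent $2/3$ come from the integral (2.4).

## 2 Motion of the analytic center

Write the inequalities, in order of creation, as $s_j(y)\ge0$ with $s_j$ affine. Put

$$\Omega^k=\{y:s_j(y)\ge0,\ j\le N_k\},\qquad P_k(y)=\sum_{j\le N_k}\log s_j(y).$$

The analytic center $\bar y^k$ maximizes $P_k$. Its optimality condition is equivalent to

$$\sum_{j\le N_k}\frac{s_j(y)}{s_j(\bar y^k)}=N_k\qquad\text{for all }y\in\mathbb R^m. \tag{2.1}$$

We call $y^k$ an approximate center if

$$\sum_{j\le N_k}\Big(\frac{s_j(y^k)}{s_j(\bar y^k)}-1\Big)^2\le\frac14. \tag{2.2}$$

The query points of [10] satisfy (2.2), by Lemma 2.1(ii) there with $\delta=1/4$. For $|x|\le1/2$ we have $|\log(1+x)|\le2|x|$ and $x-\log(1+x)\le x^2$. Hence (2.1) and (2.2) give

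$$\sum_{j\le N_k}\log^2\frac{s_j(y^k)}{s_j(\bar y^k)}\le1,\qquad P_k(\bar y^k)-P_k(y^k)\le1. \tag{2.3}$$

Multiplying a slack by a positive number changes neither exact nor approximate centers.

**The algorithm:**

- **Step 0:** Start with the $N_0=2m$ inequalities of the cube, and set $k=0$.
- **Step 1:** Select an approximate center $y^k$ by any fixed deterministic rule. Stop if $y^k\in\Gamma$.
- **Step 2:** Receive $\eta(k)\ge1$ nonconstant affine functions, not necessarily distinct, that vanish at $y^k$ and are nonnegative on $\Gamma$. Append them, set $N_{k+1}=N_k+\eta(k)$, increase $k$, and go to Step 1.

Define

$$\chi(x)=e^x+e^{-x}-2\ge x^2,\qquad \psi(x)=\tfrac12\log(1+1/x).$$

Then

$$\int_0^\infty\chi(\psi(x))\,dx=\Big[2\sqrt{x(x+1)}-2x\Big]_0^\infty=1. \tag{2.4}$$

For $k\le l$ let $D(k,l)=P_k(\bar y^k)-P_k(\bar y^l)\ge0$.

**Lemma 2.1** *(i) $D(k,k+1)\le2\eta(k)$.*

*(ii) Suppose that $z\in\Omega^l$ and $s_j(\bar y^k)\ge-\theta s_j(z)$ for $N_k<j\le N_l$. Then both $D(k,l)$ and*

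$$\sum_{j\le N_k}\chi\Big(\log\frac{s_j(\bar y^l)}{s_j(\bar y^k)}\Big)$$

*are at most $N_l-N_k+\theta N_l$.*

**Proof.** For $y$ interior to $\Omega^k$, the inequality $\log x\le x-1$ and (2.1) at iteration $l$ give

$$P_k(y)-P_k(\bar y^l)\le\sum_{j\le N_k}\Big(\frac{s_j(y)}{s_j(\bar y^l)}-1\Big)=\sum_{N_k<j\le N_l}\Big(1-\frac{s_j(y)}{s_j(\bar y^l)}\Big).$$

For $l=k+1$ and $y=y^k$, the right side is $\eta(k)$, so (2.3) proves (i). For $y=\bar y^k$, the hypothesis and (2.1) bound the right side by $N_l-N_k+\theta N_l$. Adding $\sum_{j\le N_k}(s_j(\bar y^l)/s_j(\bar y^k)-1)=0$ turns the middle sum into the sum in (ii). $\square$

## 3 Termination below the critical rate

Fix an iteration $k_0$ with $N:=N_{k_0}\ge1/\theta$, and assume (1.1) from then on, with $\theta\le1/4$. For $1\le t\le3$ let $k(t)$ be the first $k$ with $N_k\ge tN$. The iterations from $k_0$ to $k(3)$ form a *phase*. Each batch of cuts in the phase has size at most $4\theta N$, so

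$$tN\le N_{k(t)}\le(t+4\theta)N\le4N.$$

Let $z$ be the centroid of $\Omega^{k(3)}$. We call the phase *stalled* if

$$s_j(y)\ge-\theta s_j(z)\qquad\text{for all }y\in\Omega^{k_0},\ j\le N_{k(3)}.$$

We shall show that stalling requires a large dimension. In Lemmas 3.1–3.3 the phase is assumed to be stalled.

A nonnegative affine function on a convex body in $\mathbb R^m$ is at most $m+1$ times its value at the centroid (Minkowski–Radon). In a stalled phase $(y+\theta z)/(1+\theta)\in\Omega^{k(3)}$ for $y\in\Omega^{k_0}$. Therefore

$$|s_j(y)|\le4m\,s_j(z)\qquad(y\in\Omega^{k_0}). \tag{3.1}$$

Scale each cut generated at iteration $k$ of the phase so that $s_j(\bar y^{k+1})=1$. For $j>N$ put

$$t_j=j/N,\qquad X_j(t)=\log s_j(\bar y^{k(t)})\quad(t_j\le t\le3).$$

Let $\mathbb E$ denote the average over $N<j\le2N$, and let $L=\log(1/\theta)$. Asymptotic notation refers to $\theta\to0$ and is uniform in $m$, $N$ and the oracle.

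**Lemma 3.1** *For $1\le t\le t'\le3$,*

$$\frac1N\sum_{1<t_j\le t}\chi\big(X_j(t')-X_j(t)\big)\le t'-t+8\theta, \tag{3.2}$$

$$\frac1N\sum_{t<t_j\le t'}X_j(t')=O(t'-t+\theta). \tag{3.3}$$

**Proof.** Put $k=k(t)$ and $l=k(t')$. Lemma 2.1(ii) gives (3.2). By our scaling $P_{i+1}(\bar y^{i+1})=P_i(\bar y^{i+1})$, and telescoping gives

$$\sum_{N_k<j\le N_l}\log s_j(\bar y^l)=D(k,l)-\sum_{i=k}^{l-1}D(i,i+1)=O\big((t'-t+\theta)N\big).$$

The terms with $t'N<j\le N_l$ vanish. There are at most $4\theta N$ indices with $tN<j\le N_k$, and they have $s_j(\bar y^k)=1$. By Cauchy–Schwarz and Lemma 2.1(ii), they also contribute $O((t'-t+\theta)N)$. $\square$

Let $h=\lfloor\sqrt{\log_2(1/\theta)}\rfloor$. For $0\le g\le h$, partition $(1,2]$ into left-open intervals of length $2^{-gh}$, called *cells of generation $g$*. The smallest cells have length $2^{-h^2}=\theta^{1-o(1)}$. Write $r(I)$ for the right endpoint of $I$, and put

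$$H_j=\max\{X_j(r(I)): I\text{ is a cell containing }t_j,\ |I|\ge\theta^{2/3}\}.$$

The next lemma determines the exponent.

**Lemma 3.2** $\mathbb EH_j\le(1/6+o(1))L$.

**Proof.** Fix $A\ge2$. Put $\lambda(x)=\chi'(\psi(x))>0$ and $c_A=\int_{1/A}^A2\psi\lambda\,dx\ge c_2$. Let $u_0=\theta^{2/3}/(A+1)$ and $u_1=1/(A+1)$. For $u_0\le u\le u_1$ define

$$Z_j(u)=\frac1{c_A}\int_{1/A}^A\lambda(x)\int_x^{x+1}X_j(t_j+uv)\,\frac{dv}v\,dx .$$

This is a weighted mean of $X_j$ over $[t_j,t_j+(A+1)u]$, with density $O_A(1/u)$. Set $\Delta_j(x)=X_j(t_j+ux+u)-X_j(t_j+ux)$. Almost everywhere,

$$uZ_j'(u)=\frac1{c_A}\int_{1/A}^A\lambda(x)\Delta_j(x)\,dx.$$

Substitute $t=t_j+ux$, which lies in $[1,2+Au]$, and apply (3.2):

$$\mathbb E\int_{1/A}^A\chi(\Delta_j(x))\,dx\le(1+Au)(1+8\theta/u).$$

Since $\chi$ is even and convex, $\lambda|\Delta_j|\le\chi(\Delta_j)-\chi(\psi)+\lambda\psi$. Thus

$$\mathbb E|uZ_j'(u)|\le\frac12+\delta_A+O_A(u+\theta/u),\qquad \delta_A=\frac1{c_A}\Big(1-\int_{1/A}^A\chi(\psi)\,dx\Big).$$

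By (2.4), $\delta_A\to0$ as $A\to\infty$. Integrating against $du/u$, the mean total variation of $Z_j$ is at most $(\frac12+\delta_A)\frac23L+O_A(1)$.

Next let $\Phi(d)=\int_0^d\mathbb EX_j(t_j+v)\,dv$ for $d\le1$. Then

$$\Phi(d)=\int_1^{2+d}\frac1N\sum_{\max(1,t-d)<t_j\le\min(t,2)}X_j(t)\,dt=O(d+\theta),$$

because the integrand is a difference of two sums of the form (3.3). Integration by parts gives $\mathbb EZ_j(u)=O_A(1)$.

Twice the maximum of a function is at most its two endpoint values plus its total variation. Hence

$$\mathbb E\max_uZ_j(u)\le(1/6+\delta_A)L+O_A(1).$$

Finally, let $I$ be a cell with $|I|\ge\theta^{2/3}$, and take $u=|I|/(A+1)$. Jensen's inequality, the density bound and (3.2) give

$$\frac1N\sum_{t_j\in I}\big(Z_j(u)-X_j(r(I))\big)^2=O_A(|I|).$$

So passing from $Z_j$ to the cell endpoints costs $O_A(1)$ in the mean for each generation, and $O_A(h)=o(L)$ in total. Let $\theta\to0$ and then $A\to\infty$. $\square$

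A slack may still be large at exceptional times. We now select cuts that avoid one another's exceptional times. Let $r_i$ be the right endpoint of the smallest cell containing $t_i$.

**Lemma 3.3** *Let $m\le1/\theta$ and fix $0<\delta<1/12$. For small $\theta$ there is $J\subset\{N+1,\dots,2N\}$ with $|J|\ge\theta^{o(1)}N$ such that*

*(i) $|s_j(y)|\le\theta^{-4}$ for $j\in J$ and $y\in\Omega^{k_0}$;*

*(ii) $X_j(r_i)\le(1/6+2\delta)L$ whenever $i,j\in J$ and $t_i\ge t_j+\theta^{2/3}$.*

**Proof.** By (2.1), $\mathbb E\,s_j(z)e^{-X_j(2)}\le4$. By (3.1) and our scaling, $s_j(z)\ge1/(4m)$. Hence $\mathbb Ee^{-X_j(2)-L}\le16$. Since $H_j\ge X_j(2)$, the negative part of $H_j+L$ has mean at most $16$. Lemma 3.2 and Markov's inequality for the positive part show that a fraction at least $\delta/2$ of the indices satisfy

$$H_j\le(1/6+\delta)L. \tag{3.4}$$

For a cell $I$ of generation less than $h$ with $r(I)\ge t_j$, put

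$$o_j(I)=\max\{|X_j(r(I'))-X_j(r(I))|: I'\text{ is a child of }I,\ r(I')\ge t_j\}.$$

We use the dyadic argument of Rademacher and Menshov. The interval $[r(I'),r(I)]$ is a union of at most $h$ dyadic intervals, of lengths in $[|I'|,|I|)$. By (3.2), the squared increments of $X_j$ over all dyadic intervals of one length to the right of $t_j$ have mean sum at most $9$. There are $h^2$ lengths in all, so Cauchy–Schwarz gives

$$\mathbb E\sum_Io_j(I)^2\le9h^3.$$

Call $j$ *good* if it satisfies (3.4), $\sum_Io_j(I)^2\le h^{7/2}$, and $s_j(z)\le e^{X_j(2)}/\theta$. At least $\delta N/4$ indices are good. They have $s_j(z)\le\theta^{-2}$, so they satisfy (i) by (3.1).

Keep each cell of generations $1,\dots,h-1$ independently with probability $1/h$. Put a good $j$ in $J$ if all such cells containing $t_j$ are kept and

$$\sum_{I\text{ kept},\ t_j\notin I}o_j(I)^2\le2h^{5/2}.$$

These two events are independent, and the second has probability at least $1/2$. Some outcome therefore has $|J|\ge\delta h^{-h}N/8=\theta^{o(1)}N$.

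For $i,j$ as in (ii), let $I$ be the smallest cell containing both $t_i$ and $t_j$. Then $X_j(r(I))\le H_j$. Descend from $I$ to the smallest cell containing $t_i$. The first step changes $X_j(r(\cdot))$ by at most $h^{7/4}$. All later steps start from kept cells that do not contain $t_j$, so together they change it by at most $(h\cdot2h^{5/2})^{1/2}$. Both quantities are $o(L)$. $\square$

The following is a version of the determinant argument of [2, 7] and [10, Lemma 3.5].

**Lemma 3.4** *Let $M$ be a $p\times p$ matrix of rank at most $m$, with unit diagonal and entries bounded by $B$ in absolute value. If $\sum_{j<i}M_{ji}^2\le1$ for all $i$, then $p\log(3/2)\le m\log(1+p^2B^2)$.*

**Proof.** Let $b_j^T$ be the rows, and put $G_i=I+\sum_{j\le i}b_jb_j^T$. Since $(G_{i-1})_{ii}\le2$ and $(b_i)_i=1$, Cauchy–Schwarz gives $b_i^TG_{i-1}^{-1}b_i\ge1/2$. Hence $\det G_p\ge(3/2)^p$. On the other hand, $G_p-I$ has rank at most $m$ and trace at most $p^2B^2$. $\square$

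**Lemma 3.5** *For every $\gamma>0$ there is $\theta_0>0$ such that no phase is stalled when $\theta\le\theta_0$ and $m\le\theta^{-2/3+\gamma}$.*

**Proof.** We may assume $\gamma<1/2$. Suppose a phase is stalled, and take $J$ from Lemma 3.3 with $\delta=\gamma/6$. For $i,j\in J$, where cut $i$ was generated at iteration $k$, define

$$M_{ji}=s_j(\bar y^{k+1})-s_j(y^k).$$

This matrix has rank at most $m$, unit diagonal, and entries bounded by $2\theta^{-4}$.

Fix $i$, and put $l=k(r_i)$. If $t_j\le t_i-\theta^{2/3}$, then $j\le N_k$, and we may write

$$M_{ji}=e^{X_j(r_i)}(e^{u_j}-e^{v_j}),\qquad u_j=\log\frac{s_j(\bar y^{k+1})}{s_j(\bar y^l)},\quad v_j=\log\frac{s_j(y^k)}{s_j(\bar y^l)}.$$

We have $N_l-N_k\le(2^{-h^2}+8\theta)N$. So Lemma 2.1(ii) and (2.3) give $\sum_j(u_j^2+v_j^2)\le\theta^{1-o(1)}N$. By Lemma 3.3(ii),

$$\min(1,M_{ji}^2)=O\big(\theta^{-1/3-4\delta}(u_j^2+v_j^2)\big).$$

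The remaining indices $j\le i$ number $O(\theta^{2/3}N)$. Therefore

$$\frac1{|J|}\sum_{j\in J,\ j\le i}\min(1,M_{ji}^2)\le\theta^{2/3-4\delta-o(1)}.$$

Draw $p=\lfloor\theta^{-2/3+5\delta}\rfloor$ indices independently and uniformly from $J$. Discard a draw $i$ if the sum of $\min(1,M_{ji}^2)$ over the other draws $j\le i$ is at least $1$. Each draw is discarded with probability $o(1)$, so in some outcome at least $p/2$ remain. They are distinct, and their principal submatrix satisfies the hypotheses of Lemma 3.4. Thus $p=O(mL)$, which contradicts $m\le\theta^{-2/3+6\delta}$ for small $\theta$. $\square$

**Theorem 3.1** *For every $\gamma>0$ there is $\theta_0>0$ with the following property. Let $\theta\le\theta_0$ and $m\le\theta^{-2/3+\gamma}$, and let $\Gamma$ contain a ball of radius $\epsilon$. Then no infinite run satisfies (1.1) for all large $k$. If $\eta(k)=\lceil\theta N_k\rceil$ for all $k$, the number of oracle calls is*

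$$O\Big(\frac m\theta\Big(\frac{m+2}\theta\Big)^m\log\frac m\epsilon\Big).$$

**Proof.** By Lemma 3.5, each completed phase has $j\le N_{k(3)}$ and $y\in\Omega^{k_0}$ with $s_j(y)<-\theta s_j(z)$. Put $\lambda=\theta/(m+2)$. The set $(1-\lambda)y+\lambda\Omega^{k(3)}$ lies in $\Omega^{k_0}$, and on it

$$s_j<\big(-(1-\lambda)\theta+\lambda(m+1)\big)s_j(z)\le0.$$

It is therefore disjoint from $\Omega^{k(3)}$, and the phase divides the volume by at least $1+\lambda^m$. The volume starts at $1$ and stays above $(\epsilon/\sqrt m)^m$. Hence there are $O(\lambda^{-m}m\log(m/\epsilon))$ consecutive phases. With equality in (1.1), each phase has $O(1/\theta)$ iterations, and so does the initial stretch in which $N_k<1/\theta$. $\square$

An oracle that returns one cut achieves equality in (1.1) if that cut is given the integer weight $\lceil\theta N_k\rceil$. Only one new inequality per call then has to be stored.

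## 4 Nontermination above the critical rate

We first design a periodic table of slacks, then reduce its rank, and finally realize it by an oracle.

Fix $0<\gamma<1/10$, and put

$$T=1/\theta,\qquad\rho=1/(1+\theta),\qquad\alpha=1/2-\gamma/8,$$

so that $\sum_{i\ge1}\rho^i=T$. Throughout, $T$ is large and constants may depend on $\gamma$. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$. Let $\Lambda$ be the power of two in $[T\log^2T,\,2T\log^2T)$. Then $\rho^{\Lambda/16}$ is negligible.

For a $\Lambda$-periodic function $f$ and an integer $u$, define

$$B(f,u)=\sum_{i=1}^{\Lambda/4}\rho^i\Big(1-\frac{f(i+u)}{f(i)}\Big).$$

One should think of $f(i)$ as the slack of a cut of age $i$. Then $B(f,u)>0$ says that the discounted barrier decreases from the current point toward the point visited $u$ steps later.

Consider the continuous function of $s$ that equals $s$ up to $\frac13\log T$, equals $\frac23\log T-s$ from there to $\log T$, and is constant afterwards. Let $G$ be its convolution with a fixed smooth probability density supported in $[-1,1]$. Put $g(d)=\alpha G(\log|d|)$ for $d\ne0$. Then $g$ is constant for $|d|\ge3T$, and

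$$|g(d)-g(d')|\le\alpha\big|\log|d/d'|\big|. \tag{4.1}$$

Fix a smooth even $\Psi$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ outside $(-4,4)$. For a small constant $\kappa>0$ define

$$\mu(d)=\begin{cases}\kappa+\rho^{d/2}\Psi(16d/\Lambda),&d>0,\\ \kappa,&d<0,\end{cases}\qquad \varphi_\pm=\mu e^{\pm g},\qquad\varphi_\pm(0)=0.$$

For $d\ne0$ we have $|\varphi_\pm^{(r)}(d)|\le C_r\varphi_\pm(d)|d|^{-r}$. Each of $\varphi_\pm$ is constant on $|d|\ge\Lambda/4$. We extend them periodically from $[-\Lambda/2,\Lambda/2]$, which changes no value in $[-3\Lambda/4,3\Lambda/4]$.

**Lemma 4.1** *There are constants $\kappa,c>0$ such that, for $0<|u|\le\Lambda/2$ and $U=\min(|u|,T)$,*

$$B(\varphi_+,u)+B(\varphi_-,u)\ge cU,\qquad \sum_{i=1}^{\Lambda/4}\rho^i\Big(\frac{\varphi_\pm(i+u)}{\varphi_\pm(i)}-1\Big)^2=O(U).$$

**Proof.** By (4.1) and the constancy of $g$ beyond $3T$, for $i\ge1$ and $i+u\ne0$ we have

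$$e^{|g(i+u)-g(i)|}\le C\Big(1+\frac Ui+\frac U{|i+u|}\Big)^\alpha. \tag{4.2}$$

For the second assertion, use (4.2) and $2\alpha<1$ when $i\le2|u|$. When $i>2|u|$, the ratio is $1+O(|u|/i)$. Both ranges contribute $O(U)$.

For the first assertion we may, with negligible error, omit the cutoff in $\mu$ and the periodization, and sum over all $i\ge1$. Half the left side becomes

$$T-\sum_{i\ge1,\ i\ne-u}\rho^i\frac{\mu(i+u)}{\mu(i)}\cosh\big(g(i+u)-g(i)\big).$$

From the definition of $\mu$,

$$\frac{\mu(i+u)}{\mu(i)}\le\rho^{u/2}\mathbf 1_{i+u>0}+\kappa\rho^{-i/2}\big(\mathbf 1_{i+u<0}+\theta U\big).$$

By (4.2), the second term contributes at most $C\kappa U$, with $C$ independent of $\kappa$. Put $v=|u|$. For either sign of $u$, the first term contributes

$$\rho^{v/2}\sum_{i\ge1}\rho^i\cosh\big(g(i+v)-g(i)\big)\le\rho^{v/2}\Big(T+\frac12\sum_{i\ge1}\chi\big(2\alpha\psi(i/v)\big)\Big)\le\rho^{v/2}(T+\alpha v).$$

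Here we used (4.1), the bound $\chi(2\alpha x)\le2\alpha\chi(x)$, the monotonicity of $\chi\circ\psi$, and (2.4).

Fix $\alpha'\in(\alpha,1/2)$. For large $T$ we have $\rho^{-v/2}\ge1+\alpha'\theta v$, so

$$T-\rho^{v/2}(T+\alpha v)\ge\frac{(\alpha'-\alpha)v}{1+\alpha'\theta v}\ge\frac{\alpha'-\alpha}2\,U.$$

A sufficiently small $\kappa$ completes the proof. $\square$

The function $\varphi_+$ is large near age $T^{1/3}$, and $\varphi_-$ is large near age $T$. Where a function is large, we can add copies of its fine structure at small relative cost. Periodic copies lower the number of frequencies.

**Lemma 4.2** *There are $\Lambda$-periodic functions $f_1,f_2:\mathbb Z\to\mathbb R$ such that*

*(i) their translates span a space of dimension at most $T^{2/3+4\gamma}$;*

*(ii) $f_a(0)=0$, and $1/T\le f_a(d)\le T$ for $d\not\equiv0\pmod\Lambda$;*

*(iii) $B(f_1,u)+B(f_2,u)\ge1/T$ for $u\not\equiv0\pmod\Lambda$.*

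**Proof.** Let $\tau$ and $M$ be the least powers of two that are at least $T^{1/3}$ and $T^\gamma$, respectively. For $\varphi=\varphi_\pm$ and integers $|d|\le\Lambda/2$, write

$$\varphi(d)=\varphi(d)\big(1-\Psi(2d/\tau)\big)+\sum_{t=1,2,4,\dots,\tau}\varphi_t(d),\qquad \varphi_t(d)=\varphi(d)\big(\Psi(2d/t)-\Psi(4d/t)\big).$$

The piece $\varphi_t$ is supported in $t/2\le|d|\le2t$. Replace it by

$$\Psi(d/\tau)\sum_{i\in\mathbb Z}\varphi_t(d-iD)\quad\text{with }D=Mt,\qquad\text{if }\varphi=\varphi_+,$$

$$\sum_{i\in\mathbb Z}\varphi_t(d-iD)\quad\text{with }D=M\tau^2,\qquad\text{if }\varphi=\varphi_-.$$

All these periods divide $\Lambda$. The cutoffs are extended $\Lambda$-periodically.

*Frequencies.* Suppose a function of period $D'\le\Lambda$ has $r$th derivative $O_r(Tt^{-r})$ for all $r$, where $1\le t\le D'$. Truncating its Fourier series at degree $MD'/t$ causes an error $O_r(T\Lambda M^{1-r})$, which is negligible.

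Truncate the first term of the decomposition, and the cutoff $\Psi(d/\tau)$, at degree $M\Lambda/\tau$. Truncate each periodic sum for $\varphi_+$ at degree $M^2$. On the integers, the sums for $\varphi_-$ have at most $M\tau^2$ frequencies. The total is $O(M^3(\Lambda/\tau)\log T+M\tau^2)$ frequencies. Subtract the negligible values at $0$, and call the results $f_1$ and $f_2$. This gives (i).

*Relative error.* The copies with $i\ne0$ have disjoint supports. Those that matter have $|i|D\le6\tau$ for $\varphi_+$ and $|i|D\le\Lambda/2$ for $\varphi_-$. After division by $\varphi$, copy $i$ has height $O(A_i)$, slope $O(A_i/t)$ and support of length $O(t)$, where $A_i=\varphi(t)/\varphi(iD)$.

For $\varphi_+$ we have $A_i=O((|i|M)^{-\alpha})$. For $\varphi_-$ we have $\varphi_-(t)=O(1)$ and $\varphi_-(iD)\asymp(\min(|i|D,T)/T^{2/3})^\alpha$, so $A_i=O((|i|M)^{-\alpha}\log T)$. In both cases

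$$\sum_{i\ne0}A_i^2=O\big(M^{-2\alpha}T^{1-2\alpha}\log^2T\big)=O(T^{-\gamma/2}).$$

Let $e_t$ be the relative error caused by these copies, and take norms over one period. Then $\|e_t\|_\infty=O(T^{-\gamma/4})$, and the height and slope bounds give

$$\|e_t(\cdot+u)-e_t\|_2^2=O\big(T^{-\gamma/2}\min(t,u^2/t)\big)=O(T^{-\gamma/2}U).$$

There are $O(\log T)$ values of $t$. Hence each $f_a$ has the form $\varphi e^E$, with $E(0)=0$,

$$\|E\|_\infty=o(1),\qquad\|E(\cdot+u)-E\|_2^2=o(U),$$

uniformly for $0<|u|\le\Lambda/2$. This gives (ii).

Put $r_i=\varphi(i+u)/\varphi(i)$ and $\Delta_i=E(i+u)-E(i)$. Then

$$B(\varphi,u)-B(f_a,u)=\sum_{i=1}^{\Lambda/4}\rho^i\Big[(r_i-1)(e^{\Delta_i}-1)+\Delta_i+O(\Delta_i^2)\Big].$$

The first and third terms sum to $o(U)$, by Cauchy–Schwarz and Lemma 4.1. Shifting the weights $\rho^i\mathbf 1_{1\le i\le\Lambda/4}$ by $u$ changes them by $O(U)$ in the $\ell_1$ norm. So the second term sums to $O(U\|E\|_\infty)=o(U)$. Lemma 4.1 now gives (iii). $\square$

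The table does not yet describe a run. Old cuts are never deleted, so the algorithm cannot return to an earlier point. We add four coordinates that keep the returns apart, and a third, lightly weighted type of cut that steers these coordinates. Put

$$f_3(d)=\sin^2\frac{\pi d}\Lambda\Big(\sin^2\frac{\pi(d-1)}\Lambda+T^{-30}\Big).$$

Then $f_3(0)=0$, $T^{-33}\le f_3(1)\le T^{-30}$, and $T^{-5}\le f_3\le2$ at all other residues. Set

$$\nu_3=T^{-3}f_3(1),\qquad\nu_1=\nu_2=(1-\nu_3)/2,\qquad\sigma=T^{-60}.$$

Choose a basis $1,\phi_1,\dots,\phi_n$ for the span of the constants and the translates of $f_1,f_2,f_3$. Thus $n\le T^{2/3+4\gamma}+5$. The points $w_p=(\phi_1(p),\dots,\phi_n(p))$, $p\in\mathbb Z$, affinely span $\mathbb R^n$. There are affine functions $F_{j,a}$ with

$$F_{j,a}(w_p)=f_a(p-j).$$

Use variables $x=(w,v_0,v_1)\in\mathbb R^n\times\mathbb R^2\times\mathbb R^2$, reading subscripts of $v$ modulo $2$. Let $x(p,v)$ be the point with $w=w_p$, $v_p=v$ and $v_{p+1}=0$. Both of the sets

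$$Q=\operatorname{conv}\{x(p,v):p\in\mathbb Z,\ v\in[-1,1]^2\},\qquad Q'=\operatorname{conv}\{x(p,v):p\in\mathbb Z,\ \|v\|\le1/4\}$$

have interior points, and $Q$ is a polytope containing $Q'$.

Assume $m\ge n+5$. Write $y=(x,\xi,\dots)$ with $\xi$ a scalar, and let $(x^k,\xi^k)$ be the corresponding coordinates of $y^k$. An *idle cut* is $\xi^k-\xi\ge0$. The following oracle always returns exactly $\lceil\theta N_k\rceil$ cuts.

- **Stage 1:** Return idle cuts until $\eta(k)$ is at least the number of facets of $Q$. Then choose affine coordinates on the $x$-space so that $Q$ lies in the unit cube and has $x^k$ in its interior. For each facet inequality $s(x)\ge0$ of $Q$, return $s(x)-s(x^k)\xi/\xi^k\ge0$. Fill this batch with idle cuts.
- **Stage 2:** Return idle cuts until a large iteration $k_0$.
- **Stage 3:** For $k\ge k_0$, let $\omega_k$ be the unit vector of angle $2\pi\sqrt2\,k$, let $R_k=(1+\rho^{k-k_0})/2$, and define
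$$q_{k,a}(x)=F_{k,a}(w)+\sigma(R_k-\omega_k^Tv_k)+\mathbf 1_{a=3}\,\beta_k^Tv_{k+1}.$$
The control $\beta_k\in\mathbb R^2$ is *admissible* if $\|\beta_k\|\le\sigma T^6$. For $a=1,2,3$, return $\eta_a(k)=\nu_a\eta(k)+O(1)$ copies of $q_{k,a}(x)-q_{k,a}(x^k)\ge0$. There is one exception: if $k<k_0+\Lambda/4$ and $q_{k,a}(x^k)>0$, use $q_{k,a}(x)-q_{k,a}(x^k)\xi/\xi^k\ge0$ instead.

Call the cube inequalities and the facet cuts *hard*, and let $K$ be their number. They force $x\in Q$. All other cuts are *soft*. Since $N_{k+1}=(1+\theta)N_k+O(1)$, we can take $k_0$ so large that, for $k_0\le j\le k$,

$$\frac{\eta_a(j)}{\eta(k)}=\nu_a\rho^{k-j}\big(1+O(T^{-10})\big),\qquad\frac{3KT^3}{\eta(k)}\le\sigma(R_k-R_{k+1}). \tag{4.3}$$

On $\xi=0$, a cut of Stage 3 has slack $s_{k,a}(x)=q_{k,a}(x)-b_{k,a}$ for a number $b_{k,a}$.

**Lemma 4.3** *Admissible controls can be chosen so that, for all $k\ge k_0$ and all $a$,*

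$$b_{k,a}\le\sigma(R_k-R_{k+1}). \tag{4.4}$$

**Proof.** For $k<k_0+\Lambda/4$ we have $b_{k,a}\le0$, whatever the controls. Now let $k\ge k_0+\Lambda/4$. Assume that the controls up to $\beta_{k-2}$ are fixed, and that (4.4) holds at all indices below $k$ for every admissible $\beta_{k-1}$. We choose $\beta_{k-1}$ so that (4.4) holds at $k$ for every admissible $\beta_k$.

Since $F_{j,a}\ge0$ on $Q$ and $x^j\in Q$, the hypothesis gives $b_{j,a}=O(\sigma T^6)$ for $j<k$. Hence

$$s_{j,a}(x(p,v))=f_a(p-j)+O(T^{-54})\qquad(v\in[-1,1]^2). \tag{4.5}$$

Put $x^*=x(k,R_k\omega_k)$. For $d\ge1$, the distance from $\sqrt2\,d$ to the integers is at least $1/(4d)$. So for $j<k$ with $j\equiv k\pmod\Lambda$, (4.4) gives

$$s_{j,a}(x^*)\ge\sigma R_k(1-\omega_j^T\omega_k)\ge\frac\sigma{4(k-j)^2}. \tag{4.6}$$

Thus all $s_{j,a}(x^*)$ are positive, and we can define the affine function

$$\ell(x)=\sum_{j=k_0}^{k-1}\sum_{a=1}^3\frac{\eta_a(j)}{\eta(k)}\Big(1-\frac{s_{j,a}(x)}{s_{j,a}(x^*)}\Big).$$

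By (4.3), (4.5) and (4.6), the terms with $k-j>\Lambda/4$ have a negligible sum on $Q$, uniformly in $k$. The same holds for their gradients in $v_0,v_1$.

First we bound $\ell$ at the query point. Let $y^*$ be a point of the cube with $x=x^*$ and $\xi=0$. It satisfies the hard inequalities. Let $P^s$ be the soft part of $P_k$. By concavity and (2.1),

$$P^s(y^*)-P^s(\bar y^k)\le\sum_{j\text{ hard}}\Big(1-\frac{s_j(y^*)}{s_j(\bar y^k)}\Big)\le K.$$

By (2.3), $P^s(\bar y^k)-P^s(y^k)\le K+1$. Setting $\xi=0$ in $y^k$ decreases no soft slack, and gives the idle cuts the same slacks as at $y^*$. Using $\log t\le t-1$, we obtain

$$\ell(x^k)\le3K/\eta(k). \tag{4.7}$$

Next let $p\not\equiv k\pmod\Lambda$ and $v\in[-1,1]^2$. By (4.3) and (4.5), types 1 and 2 contribute

$$\nu_1\big(B(f_1,p-k)+B(f_2,p-k)\big)+O(T^{-7})$$

to $\ell(x(p,v))$. Type 3 contributes $O(\nu_3/f_3(1)+\nu_3T^6)=O(T^{-3})$. Lemma 4.2 therefore gives

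$$\ell(x(p,v))\ge\frac1{4T}\ge T^{-3}q_{k,a}(x(p,v)), \tag{4.8}$$

since $q_{k,a}\le2T$ on $Q$.

It remains to treat $p\equiv k$. With $\beta=\beta_{k-1}$, the gradient of $\ell$ in $v_k$ is

$$V-\lambda(\beta)\beta,\qquad\lambda(\beta)=\frac{\eta_3(k-1)}{\eta(k)\,s_{k-1,3}(x^*)}=(1+o(1))T^{-3}.$$

Here $\lambda$ is continuous, and $V$ comes from the cuts with $j\le k-2$, so it does not depend on $\beta$. The terms $\sigma\omega_j$ contribute $O(\sigma T^2)$ to $V$. The earlier controls contribute $O(\sigma T^6\cdot\nu_3T^6)=O(\sigma)$. Thus

$$\beta\mapsto\frac{V+\sigma T^{-3}\omega_k}{\lambda(\beta)}$$

has values of norm $O(\sigma T^5)$ and maps the admissible disc into itself. This map uses only data available at iteration $k-1$. Take $\beta_{k-1}$ to be a fixed point, which exists by Brouwer's theorem. The gradient is then $-\sigma T^{-3}\omega_k$. Since $\ell(x^*)=0$,

$$\ell(x(k,v))=\sigma T^{-3}(R_k-\omega_k^Tv)=T^{-3}q_{k,a}(x(k,v)).$$

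Together with (4.8), this gives $q_{k,a}\le T^3\ell$ on $Q$, for every admissible $\beta_k$. Now (4.7) and (4.3) yield (4.4) for $b_{k,a}=q_{k,a}(x^k)$. $\square$

**Theorem 4.1** *For every $\gamma>0$ there is $\theta_0>0$ with the following property. Let $\theta\le\theta_0$ and $m\ge\theta^{-2/3-\gamma}$. For every deterministic rule for selecting approximate centers, there are a closed ball $\Gamma\subset[0,1]^m$ of positive radius and a separation oracle for $\Gamma$ such that $\eta(k)=\lceil\theta N_k\rceil$ for all $k$ and the algorithm never stops.*

**Proof.** We may assume $\gamma<1/2$. Apply the construction with $\gamma/5$ in place of $\gamma$, so that $m\ge n+5$ for small $\theta$.

We have $s_{k,a}\ge\sigma/4$ on $Q'$. Indeed, at $x(k,v)$ with $\|v\|\le1/4$, (4.4) gives $s_{k,a}\ge\sigma(R_{k+1}-1/4)$. At the other generating points, (4.5) gives $s_{k,a}\ge T^{-33}/2$.

Let $x^\circ$ be interior to $Q'$. Only finitely many cuts involve $\xi$, and all of them have positive slack at $x=x^\circ$, $\xi=0$. Hence the cube contains a small closed ball $\Gamma$, with $x$ near $x^\circ$ and $\xi$ small and positive, on which every cut is strictly satisfied. Each $y^k$ lies on its own cuts, so $y^k\notin\Gamma$.

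The query points are distinct, because later ones satisfy earlier cuts strictly. The answers therefore define a function of the query point, which we extend to a separation oracle for $\Gamma$ in any way. $\square$

Let $\theta^*(m)$ be the supremum of the rates $\theta$ for which every run in dimension $m$ that satisfies (1.1) terminates, whenever $\Gamma$ contains a ball. Condition (1.1) becomes weaker as $\theta$ increases. So Theorems 3.1 and 4.1 give our main result.

**Corollary 4.1** *As $m\to\infty$,* $\ \theta^*(m)=m^{-3/2+o(1)}$. $\square$

The ball in Theorem 4.1 is very small, and the oracle relies on repetition: apart from one call, it returns at most three distinct cuts. Prescribing a cycle and then realizing it is a familiar way to refute convergence of first-order methods; see, for example, [4]. We have not determined the factor $m^{o(1)}$, nor the range of rates for which the number of calls is polynomial in both $m$ and $\log(1/\epsilon)$.
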